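# The Price of False Bids in Online Auctions for Digital Goods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Yossef, Hildrum and Wu [3] introduced online auctions for digital goods and left open how to maintain incentive-compatibility when buyers can submit false or repeated bids. We determine the revenue cost of doing so. Valuations lie in a known range $[1,h]$, the optimal fixed price revenue is at least $\alpha h$, and a buyer can change neither his own arrival time nor the bids of others.

Suppose that a copy is useful only to the account that bought it, and that winning false bids must be paid for. Then the optimal competitive ratio is, within an additive constant, the number of times the logarithm must be applied to $h$ to bring it down to $\alpha$. For fixed $\alpha$ this is $\ln^* h\pm O(1)$. For fixed $k\ge2$ and $\ln^{(k)}h\ll\alpha\ll\ln^{(k-1)}h$, the optimal ratio tends to exactly $k$. Our auction posts prices and resists any number of false bids for every outcome of its coins. The lower bound applies even to auctions that resist one false bid in expectation.

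If instead a buyer can use a copy won under a false name during his visit, and names are free, the optimal ratio is exactly $1+\ln h$. We also determine it, up to a constant factor, for every positive cost per name.

## 1 Introduction

A seller of a digital good has no supply to ration. The reason to run an auction is to learn what price to charge [9]. In the online model of Bar-Yossef, Hildrum and Wu [3], buyers arrive one at a time, and each is charged a price computed from the earlier bids. No bid affects its own price, so a buyer who bids once should bid his valuation.

Under the assumption of one bid per buyer, such auctions do very well. Let valuations lie in $[1,h]$, let $\mathcal F$ be the optimal fixed price revenue, and assume $\mathcal F\ge\alpha h$. The weighted buckets auction of [3] has competitive ratio $\exp(O(\sqrt{\log\log h}))$ for a suitable constant $\alpha$. Blum, Kumar, Rudra and Wu [5] connected the problem to online learning. Blum and Hartline [4] then obtained revenue $(1-\epsilon)\mathcal F-O_\epsilon(h)$, and Bubeck et al. [6] gave bounds that scale with the optimal price. In particular, the ratio tends to 1 as $\alpha$ grows, uniformly in $h$.

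However, an auction that learns from bids can be misled by them. In the weighted buckets auction, a bid of 1 that follows an opening bid of $h\ge 2$ is certain to lose. It costs nothing, and it gives the next bidder a chance of buying at price 1. The next bidder should therefore place it himself, under another name. Bar-Yossef et al. close their paper with this difficulty. They expect that a seller might stop a flood of false bids but could hardly stop every one, and they ask for auctions that cope with false bids, repeated bids and small coalitions. To our knowledge, the best ratio previously available for an online auction immune to false bids was the $O(\log h)$ obtained by ignoring the bids altogether.

The answer depends on what a false name can buy. Suppose first that copies are *transferable*, so that a buyer whose bid is refused can try again under a new name and keep what he wins. If names are free, we show that ignoring the bids is optimal: the best ratio is exactly $1+\ln h$, for every $\alpha$. If each extra name costs $\gamma>0$, learning becomes possible again. The best ratio is then $\Theta(1+\ln D)$, where $D$ is $h/(\alpha\gamma)$ truncated to $[1,h]$.

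Our main result concerns *personal* copies, such as a subscription or license attached to the buyer's account. A false bid then has no value in itself, but a buyer may plant false bids anywhere in the sequence to lower the price he will face. Write $\exp^{(k)}$ and $\ln^{(k)}$ for $k$-fold iterates, and let

$$\kappa(h,\alpha)=\min\{k\ge1:\ h\le\exp^{(k)}(\alpha)\}.$$

We prove that for all $h,\alpha\ge1$ the optimal competitive ratio lies between $\kappa-5$ and $\kappa+20$. Thus no fixed $\alpha$ permits a constant ratio, although the ratio grows only like $\ln^*h$. Between the thresholds we find the exact limit as $h\to\infty$:

| Market size | Optimal ratio |
|---|---|
| $\alpha\gg\ln h$ | $1+o(1)$ |
| $\ln\ln h\ll\alpha\ll\ln h$ | $2\pm o(1)$ |
| $\ln^{(k)}h\ll\alpha\ll\ln^{(k-1)}h$, fixed $k\ge 2$ | $k\pm o(1)$ |

The upper bounds hold for any number of false bids and every outcome of the coins. The lower bounds need only one false bid, with utility measured in expectation. So, to this precision, stopping floods does not help the seller at all. Throughout, $h$ is known, a buyer cannot move his own arrival, and the bids of others do not react to his deviation.

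The upper bound rests on the rule that influence over prices must be paid for. Each candidate price is scored by the money it has collected from a small random group of buyers. Every other buyer may pay any candidate price plus a surcharge equal to its lag behind the highest score. Lowering the price by a dollar then costs at least a dollar.

The lower bound rests on the observation that inserting a bid at the start of a run of equal bids gives the same sequence of amounts as appending it. Every bid in the run is therefore limited to the influence that the first one paid for. Among many possible bid levels, one must be cheap, and the auction can lower its prices only slowly in response to that level.

We also show that the loss is caused by being online. For personal copies, an offline auction that resists false bids in expectation has ratio tending to 1 with $\alpha$, uniformly in $h$. In addition, our online auction can be tuned so that any given small coalition is unlikely to have a profitable deviation.

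False-name bids were studied in combinatorial auctions by Yokoo, Sakurai and Matsubara [18], in online auctions with limited supply by Todo et al. [16], and in single-good allocation by Pan et al. [14]. Wagman and Conitzer [17] considered costly names in voting. Lavi, Sattath and Zohar [12] studied approximate resistance to bid splitting in offline fee markets, and valueless fake bids are a standard deviation in transaction fee design [7]. Work on learning from strategic buyers typically assumes discounting [1] or bounds the effect of lying in equilibrium [10]. Goldberg and Hartline [8] showed that exact resistance to coalitions with side payments essentially forces prices that ignore the bids, and they proposed resistance with high probability instead.

Several of our ingredients are borrowed. The revenue analysis is that of following the perturbed leader [11], with noise scaled to each price as in [4]. Learning only from separately chosen rounds appears in [2, 10], and stability through noise in [13]. Resnick and Sami [15] made participants in a recommender system earn their influence.

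Section 2 gives the model and two lemmas. Section 3 treats transferable copies. Section 4 treats personal copies, beginning with the lower bounds and ending with the offline auction.

## 2 Preliminaries

### 2.1 The Model

A *bid* consists of a name $a\in\mathbb N$ and an amount $b\in[1,h]$. The names in a sequence are distinct. Following [3, Proposition 2.1], we identify incentive-compatible online auctions with bid-independent ones. An auction is thus a random function $s(\sigma,a)\in[0,\infty]$ giving the price for name $a$ after history $\sigma$. A bid of $b$ wins and pays $s$ if $s\le b$, and otherwise pays nothing. The auction *posts prices* if it uses earlier amounts only through whether they won.

We consider two kinds of deviation for a bidder with valuation $v$. In both, he may misreport $v$, he pays for all of his winning bids, and the bids of the others stay fixed.

1. *Personal copies.* He may insert bids under unused names anywhere in the sequence, and names are free. His own bid stays in place. He receives value $v$ if his own bid wins.
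2. *Transferable copies.* On arrival he may place several consecutive bids, seeing each response before he continues. Each name other than his own costs him $\gamma\ge0$, which the seller does not receive. He receives value $v$ if at least one of his bids wins.

An auction is *false-bid-proof* if, for every outcome of its coins, no deviation gives more utility than a single truthful bid. This covers adaptive deviations, even by a bidder who knows the coins and all other bids. An auction is *weakly false-bid-proof* if no deviation that uses at most one false name, and is planned without knowledge of the coins, increases expected utility. Our online upper bounds use the first notion and our lower bounds use the second.

### 2.2 Competitive Analysis

The sequence of names and valuations is fixed before the coins are tossed. Let $G(p)=p\cdot|\{i:v_i\ge p\}|$, let $\mathcal F=\max_pG(p)$, and let $\mathcal T=\sum_iv_i$. Write $R$ for the expected revenue of the auction. Given $\alpha\ge1$, the auction is *$c$-competitive* if $R\ge\mathcal F/c$ on every sequence with $\mathcal F\ge\alpha h$. It may depend on $h$ and $\alpha$. The *optimal ratio* of a class of auctions is the infimum of such $c$.

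For $0<H\le h$, the *blind auction on $[H,h]$* draws one price and offers it to everyone. With $\Lambda=1+\ln(h/H)$, the price equals $H$ with probability $1/\Lambda$ and has density $1/(\Lambda p)$ on $(H,h]$. A bidder with $v\ge H$ pays $v/\Lambda$ in expectation. Hence $R\ge\mathcal F/\Lambda$ whenever an optimal price lies in $[H,h]$. This standard variant of the simple auction of [3] is false-bid-proof for both kinds of copies.

For lower bounds we fix a rule for naming the bidders, possibly random but independent of the auction's coins. A sequence $\sigma$ of amounts then determines a random price $s$ for the next bidder. Define

$$Q(\sigma,v)=\Pr[s\le v],\qquad P(\sigma,v)=E[s\,\mathbf 1_{s\le v}],\qquad U(\sigma,v)=E[(v-s)^+].$$

These are the winning probability, payment and utility of a truthful bidder. Each is nondecreasing in $v$, and

$$U(\sigma,v)=vQ(\sigma,v)-P(\sigma,v)=\int_0^vQ(\sigma,z)\,dz.\tag{2.1}$$

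We write $\sigma b^n$ for $\sigma$ followed by $n$ bids of $b$. For a $c$-competitive auction, call $\sigma$ *lean* if $R(\sigma)\le\mathcal T(\sigma)/c$. The empty sequence is lean.

LEMMA 2.1. *Consider a $c$-competitive auction, a lean $\sigma$, an amount $b\in[1,h]$ and $0<\delta<1$. There is an $n\ge0$ such that $\sigma b^n$ is lean,*

$$P(\sigma b^n,b)\ge(1-\delta)b/c,\qquad\text{and}\qquad nb<\max\{\alpha h,\ \mathcal T(\sigma)/\delta\}.$$

*If $\sigma$ is empty, the same holds with $\delta=0$ and the bound $nb<\alpha h$.*

*Proof.* Append copies of $b$ as long as the next copy would pay less than $(1-\delta)b/c$ in expectation. The sequence stays lean. If $nb$ ever reached the stated bound, we would have $\mathcal F\ge nb\ge\alpha h$ and

$$R<\mathcal T(\sigma)/c+(1-\delta)nb/c\le nb/c\le\mathcal F/c,$$

a contradiction. ∎

### 2.3 Perturbed Scores

Our online auctions keep a score for each of finitely many prices $p_j$. The following form of the perturbed leader argument [11, 4] credits a price only when it leads by a prescribed margin.

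LEMMA 2.2. *Let $y_1,\dots,y_n$ be independent random vectors with $0\le y_i(j)\le p_j$, and let $Y_i=y_1+\dots+y_i$. Let $d_j>0$ and $\eta>0$. Let the $Z_j$ be exponential variables with means $\mu_j=(p_j+d_j)/\eta$, independent of each other and of the $y_i$. Let $A_{ij}$ be the event that coordinate $j$ of $Y_{i-1}+Z$ exceeds every other coordinate by at least $d_j$. Then*

$$\sum_{i,j}E[y_i(j)]\Pr[A_{ij}]\ \ge\ e^{-\eta}\Big(\max_jE[Y_n(j)]-\sum_j\mu_j\Big).$$

*Proof.* Let $B_{ij}$ be the event that coordinate $j$ of $Y_{i-1}+Z$ trails no other coordinate by more than $p_j$. If $j$ maximizes $Y_i+Z$, then $B_{ij}$ holds, and the maximum coordinate grows by at most $y_i(j)$ in step $i$. Summing over the steps gives

$$\sum_{i,j}y_i(j)\mathbf 1_{B_{ij}}\ge\max_j(Y_n(j)+Z_j)-\max_jZ_j\ge\max_jY_n(j)-\sum_jZ_j.$$

Take expectations, noting that $y_i$ is independent of $B_{ij}$.

It remains to compare the two events. Given everything except $Z_j$, the event $B_{ij}$ has the form $Z_j\ge z$, and $A_{ij}$ is then $Z_j\ge z+p_j+d_j$. Since $Z_j$ is exponential, $\Pr[A_{ij}]\ge e^{-\eta}\Pr[B_{ij}]$. ∎

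## 3 Transferable Copies

We first show that when names are free, a single second chance makes the bids useless to the seller in the worst case.

THEOREM 3.1. *For transferable copies with $\gamma=0$, and for any $\alpha\ge1$, every weakly false-bid-proof $c$-competitive online auction has $c\ge1+\ln h$. The blind auction on $[1,h]$ attains this ratio.*

*Proof.* Name the bidders $1,2,\dots$ in order. Let $s$ and $s'$ be the prices after $\sigma$ and after $\sigma b$. A bidder with valuation $v\ge b$ can bid $b$ and, if refused, bid $v$ under the next name. For any $\gamma\ge0$, the fact that he does not gain implies

$$E\big[\mathbf 1_{s>b}\big((v-s')^+-(v-s)^+\big)\big]\le\gamma.\tag{3.1}$$

Take $\gamma=0$ and $b<v\le h$. Dividing by $v-b$ gives $\Pr[s>b,\ s'\le b]\le\Pr[b<s<v]$. Letting $v$ decrease to $b$, we obtain $Q(\sigma b,b)\le Q(\sigma,b)$.

Let $m(b)=\inf_\sigma Q(\sigma,b)$, which is nondecreasing, and let $M(b)=\int_1^bm(z)\,dz$. Fix $\rho<1/c$, a sequence $\sigma$ and $b\in[1,h)$. Some $n$ satisfies $P(\sigma b^n,b)\ge\rho b$, since otherwise the auction would fail to be $c$-competitive on a long run of $b$'s. By (2.1),

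$$bQ(\sigma,b)\ge bQ(\sigma b^n,b)\ge\rho b+M(b).$$

Hence $bm(b)\ge\rho b+M(b)$. This says that $(M(b)/b)'\ge\rho/b$ almost everywhere, so $M(b)/b\ge\rho\ln b$. Therefore $1\ge m(b)\ge\rho(1+\ln b)$. Now let $b\to h$ and $\rho\to1/c$. ∎

When names cost something, the price can be allowed to fall by that cost with each bid. This is optimal up to a constant factor.

THEOREM 3.2. *For transferable copies with $\gamma>0$, let $D=\max\{1,\min\{h,h/(\alpha\gamma)\}\}$. The optimal ratios of false-bid-proof and of weakly false-bid-proof online auctions are both $\Theta(1+\ln D)$.*

*Proof.* For the upper bound, let $H=\min\{h,\sqrt{\alpha\gamma h}\}/16$. The blind auction on $[\max\{1,H\},h]$ has ratio at most $1+\ln(16D)$ when an optimal price is in that range. If $H\le1$, we are done.

Otherwise let $p_j=H/2^j$ for $0\le j\le\lceil\log_2H\rceil$. Draw $Z$ as in Lemma 2.2, with $d_j=p_j^2/\gamma$ and $\eta=1$. Let the score $S_j$ be $Z_j$ plus the revenue that $p_j$ would have earned from the bids so far. Offer the price

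$$\min_j\Big\{p_j+\frac{\gamma}{p_j}\big(\max_{j'}S_{j'}-S_j\big)\Big\}.$$

One bid raises $S_j$ by at most $p_j$ and does not lower the maximum score. It therefore lowers the price by at most $\gamma$, and the auction is false-bid-proof.

If $j$ leads by $d_j$, the price is $p_j$, since each lower candidate carries a surcharge of at least $p_j$. Suppose that an optimal price lies in $[1,H]$. Lemma 2.2 with $y_i(j)=p_j\mathbf 1_{v_i\ge p_j}$ gives

$$R\ge e^{-1}\Big(\frac{\mathcal F}2-2H-\frac{4H^2}{3\gamma}\Big)\ge\frac{\mathcal F}{4e}.$$

Choosing between the two auctions by one initial coin toss proves the upper bound.

For the lower bound we may assume $D>1$. Let $\psi(\sigma,b)=\frac1b\int_b^{2b}Q(\sigma,z)\,dz$. Then $b\,\psi(\sigma,b)$ is the expectation of $(2b-\max\{s,b\})^+$, which takes its largest value when $s\le b$. So (3.1) with $v=2b$ gives

$$\psi(\sigma b,b)\le\psi(\sigma,b)+\gamma/b\qquad(1\le b\le h/2).\tag{3.2}$$

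Start with $\sigma$ empty and $b=h/2$. We perform rounds $r=0,1,\dots$ as long as $(h/b)^4\le D/(4c)$, a condition that implies $b\ge1$. Each round will at least halve $b$.

In round $r$, apply Lemma 2.1 with $\delta=1/2$ to get $\sigma'=\sigma b^n$. By induction, $nb\le\mathcal T(\sigma')\le3^r\alpha h\le(h/b)^2\alpha h$. Thus $n\gamma/b\le(h/b)^4/D\le1/(4c)$. Using (2.1), (3.2) and $Q(\sigma',b)\le\psi(\sigma',b)$, we get

$$\sum_{i\ge1}2^{-i}\psi(\sigma',b/2^i)=\frac{U(\sigma',b)}b\le\psi(\sigma',b)-\frac1{2c}\le\psi(\sigma,b)-\frac1{4c}.$$

Since $\sum_{i\ge1}i2^{-i}=2$, some $i\ge1$ has $\psi(\sigma',b/2^i)\le\psi(\sigma,b)-i/(8c)$. Replace $(\sigma,b)$ by $(\sigma',b/2^i)$.

At all times $0\le\psi(\sigma,b)\le1-\log_2(h/(2b))/(8c)$. When the process stops, this gives $8c\ge\frac14\log_2(D/(4c))-1$. Together with $c\ge1$, we conclude that $c=\Omega(1+\ln D)$. ∎

## 4 Personal Copies

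For the rest of the paper, copies are personal and names are free.

### 4.1 Lower Bounds

THEOREM 4.1. *Let $k\ge1$ be an integer, let $0<\delta\le1/4$, and suppose $h\ge\exp^{(k-1)}(2\alpha/\delta^2)$. For personal copies, every weakly false-bid-proof $c$-competitive online auction has $c\ge k-6\delta$.*

*Proof.* Name the bidders by a uniformly random permutation of $\{1,\dots,N\}$. All sequences used below, including those in the applications of Lemma 2.1, have length bounded in terms of $h,\alpha,\delta$ and $k$. We take $N$ larger than this bound.

A bidder who arrives after $\sigma\tau$ can plant a false bid $b$ between $\sigma$ and $\tau$. Deleting one position from a uniformly random list of distinct names leaves such a list. Averaging his incentive constraint over the names therefore gives

$$U(\sigma b\tau,v)-P(\sigma,b)\le U(\sigma\tau,v).$$

Apply this with $\tau=b^0,b^1,\dots,b^{n-1}$ and add the results:

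$$U(\sigma b^n,v)\le U(\sigma,v)+nP(\sigma,b)\qquad(b,v\in[1,h]).\tag{4.1}$$

Note that only the payment of the *first* bid of the run appears on the right.

Our potential is $\phi(\sigma,v)=U(\sigma,v)/v=E[(1-s/v)^+]$. It lies in $[0,1]$ and is nondecreasing in $v$. Differentiating $(1-s/z)^+$ in $z$ shows that

$$\phi(\sigma,v)-\phi(\sigma,u)=\int_u^v\frac{P(\sigma,z)}{z^2}\,dz\qquad(0<u\le v).\tag{4.2}$$

We will make the auction use up about $1/c$ of this potential in each of $k$ price ranges.

Set $w_1=\alpha$ and $u_1=h$, and define

$$\delta_r=\frac{\delta}{2^{r-1}},\qquad \ell_r=\frac{w_rh}{\delta_r^2u_r},\qquad w_{r+1}=\frac{2w_r}{\delta_r},\qquad u_{r+1}=\delta_ru_re^{-\ell_r}.$$

We first check that $u_1,\dots,u_k$ are legal valuations. We have $\ell_r\ge\delta_r^{-2}\ge16$, so

$$2\ell_{r+1}=16\,\ell_re^{\ell_r}/\delta_r^2\le16\,\ell_r^2e^{\ell_r}\le e^{2\ell_r}.$$

Since $2\ell_1=2\alpha/\delta^2$, it follows that $h/u_k\le\ell_k\le\exp^{(k-1)}(2\alpha/\delta^2)\le h$. Thus $u_k\ge1$.

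We now construct lean sequences $\sigma_1,\dots,\sigma_k$ with $\mathcal T(\sigma_r)\le w_rh$ and

$$\phi(\sigma_1,u_1)\le1-\frac1c,\qquad\phi(\sigma_{r+1},u_{r+1})\le\phi(\sigma_r,u_r)-\frac{1-3\delta_r}c.\tag{4.3}$$

For $\sigma_1$, apply Lemma 2.1 to the empty sequence with $b=h$ and parameter 0. Then $P(\sigma_1,h)\ge h/c$, and (2.1) gives the first inequality.

Given $\sigma_r$ with $r<k$, consider the interval $J=[u_{r+1},\delta_ru_r]$, whose endpoints have ratio $e^{\ell_r}$.

*Case 1: $P(\sigma_r,b)\ge b/(c\ell_r)$ for all $b\in J$.* By (4.2), $\phi(\sigma_r,\cdot)$ increases by at least $1/c$ across $J$. We take $\sigma_{r+1}=\sigma_r$.

*Case 2: $P(\sigma_r,b)<b/(c\ell_r)$ for some $b\in J$.* Apply Lemma 2.1 with this $b$ and parameter $\delta_r$, and let $\sigma_{r+1}=\sigma_rb^n$. Then $nb<w_rh/\delta_r$, so $\mathcal T(\sigma_{r+1})\le w_{r+1}h$. By (4.1), the run barely raises the potential at $u_r$:

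$$\phi(\sigma_{r+1},u_r)\le\phi(\sigma_r,u_r)+\frac{nb}{c\ell_ru_r}\le\phi(\sigma_r,u_r)+\frac{\delta_r}c.$$

On the other hand, the auction now earns at least $(1-\delta_r)b/c$ from a bid of $b$. By (4.2) and $b\le\delta_ru_r$,

$$\phi(\sigma_{r+1},u_r)-\phi(\sigma_{r+1},b)\ge P(\sigma_{r+1},b)\Big(\frac1b-\frac1{u_r}\Big)\ge\frac{1-2\delta_r}c.$$

Since $u_{r+1}\le b$, these two inequalities give (4.3).

Finally, $\sum_r\delta_r\le2\delta$, so $0\le\phi(\sigma_k,u_k)\le1-(k-6\delta)/c$. ∎

A single round of the same argument shows when the ratio can approach 1.

THEOREM 4.2. *For personal copies and $h>2$, every weakly false-bid-proof $c$-competitive online auction has*

$$c\ge1+\frac1{4+8\alpha/\ln(h/2)}.$$

*Proof.* Let $\theta=1-1/c$ and $L=\ln(h/2)$. Take $\sigma_1$ as above, so that $\phi(\sigma_1,h)\le\theta$. By (4.2), some $b\in[1,h/2]$ has $P(\sigma_1,b)\le\theta b/L$. Lemma 2.1 with parameter $1/2$ gives $\sigma'=\sigma_1b^n$ with $nb<2\alpha h$. By (4.2) and (4.1),

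$$\frac1{4c}\le P(\sigma',b)\Big(\frac1b-\frac1h\Big)\le\phi(\sigma',h)\le\theta\Big(1+\frac{2\alpha}L\Big).$$

Multiply by $c$ and use $c\theta=c-1$. ∎

### 4.2 Simple Surcharge Auction

The *surcharge auction* $C(H,\ell,\epsilon)$ competes with the prices in $[He^{-\ell},H]$, where $H>0$, $\ell\ge1$ and $0<\epsilon<1$. It has one more parameter, an integer $t\ge1$, which matters only for coalitions. The main results use $t=1$.

Let $m=\lceil\ell/\epsilon\rceil$, and let $p_j=He^{-\epsilon j}$ for $1\le j\le m$.

1. Independently, each name is made a *tester* with probability $\epsilon$ and is *regular* otherwise. Each tester receives an independent uniformly random index $j$.
2. The score $S_j$ starts at an independent exponential variable $Z_j$ with mean $(1+t)p_j/\epsilon$.
3. A tester with index $j$ is offered $p_j$. If he buys, his payment is added to $S_j$.
4. A regular name does not affect the scores. It is offered

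$$\pi(S)=\min_j\Big\{p_j+\frac1t\big(\max_{j'}S_{j'}-S_j\big)\Big\}.$$

The coins in step 1 belong to names, not to positions, so inserting a bid changes no one else's role.

THEOREM 4.3. *The auction $C(H,\ell,\epsilon)$ posts prices and is false-bid-proof for personal copies. On every sequence, and for every $p\in[He^{-\ell},H]$,*

$$R\ge(1-3\epsilon)\,G(p)-4tH\ell/\epsilon^4.$$

*Moreover, for each set of at most $t$ bidders fixed in advance, with probability at least $1-t\epsilon$ no joint deviation, with any number of false bids, increases their total utility.*

*Proof.* The scores depend only on purchases, so the auction posts prices.

Fix the coins, and suppose that the false bids pay $X$ in total. The price of a tester never changes, so the testers who are not deviating contribute to the scores exactly as before. At any point in the sequence, the false bids have thus raised each score by an amount between 0 and $X$. The maximum score has not fallen. Hence each term in the definition of $\pi$, and so $\pi$ itself, has fallen by at most $X/t$.

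A deviating tester therefore saves nothing, and a deviating regular bidder saves at most $X/t\le X$. Misreporting does not change a bidder's own price. This proves that the auction is false-bid-proof.

A given set of at most $t$ bidders contains no tester with probability at least $1-t\epsilon$. In that case their own bids influence no price, and their false bids save them at most $t\cdot X/t=X$ in total.

For the revenue, let $q=\epsilon/m$ and $g_i(j)=p_j\mathbf 1_{v_i\ge p_j}$. Let $y_i(j)$ be the amount that bidder $i$ adds to $S_j$. The vectors $y_i$ are independent, and $E[y_i(j)]=qg_i(j)$. We apply Lemma 2.2 with $d_j=tp_j$ and $\eta=\epsilon$.

On the event $A_{ij}$, term $j$ of $\pi$ equals $p_j$ and every other term is larger, so the regular price is $p_j$. For fixed $i$ these events are disjoint, and they are independent of the role of bidder $i$. Counting only regular bidders,

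$$R\ge(1-\epsilon)\sum_{i,j}g_i(j)\Pr[A_{ij}]\ge(1-\epsilon)e^{-\epsilon}\Big(\max_jG(p_j)-\frac1q\sum_j\mu_j\Big).$$

Some $p_j$ lies in $[e^{-\epsilon}p,p]$, so $\max_jG(p_j)\ge e^{-\epsilon}G(p)$. Also $\sum_jp_j\le H/\epsilon$, so $\sum_j\mu_j\le2tH/\epsilon^2$. The bound now follows from $1/q\le2\ell/\epsilon^2$ and $(1-\epsilon)e^{-2\epsilon}\ge1-3\epsilon$. ∎

The auction can also accommodate a buyer who returns under his own name, for instance because his valuation has risen. It repeats the price quoted on his first visit and leaves the scores alone. Such visits change no price and can only add revenue.

### 4.3 Tiered Surcharge Auction

The additive loss in Theorem 4.3 is proportional to $H\ell$. A range of lower prices can therefore be much wider at no extra loss. We cut the prices into tiers, each exponentially wider than the one above it, and run the surcharge auction on one tier chosen at random.

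THEOREM 4.4. *Let $k,t\ge1$ be integers, and let $0<\epsilon\le1/14$, $\lambda\ge32$ and $H>0$. For personal copies, there is a false-bid-proof posted price auction with $R\ge\mathcal F/(k+28\epsilon)$ on every sequence that has $\mathcal F\ge t\lambda H/\epsilon^5$ and an optimal price in $[H/\exp^{(k)}(\lambda),H]$. It also has the coalition property of Theorem 4.3.*

*Proof.* Let $H_1=H$ and $\ell_1=\lambda$, and define

$$H_{r+1}=H_re^{-\ell_r},\qquad\ell_{r+1}=e^{\ell_r},\qquad\epsilon_r=\epsilon/2^{r-1}.$$

The tiers $[H_{r+1},H_r]$ for $1\le r\le k$ cover the stated range, since $e^{\ell_k}=\exp^{(k)}(\lambda)$.

We have $H_{r+1}\ell_{r+1}=H_r\le H_r\ell_r/32$, so $H_r\ell_r/\epsilon_r^5$ is nonincreasing in $r$. Consequently $4tH_r\ell_r/\epsilon_r^4\le4\epsilon_r\mathcal F$. If tier $r$ contains an optimal price, then $C(H_r,\ell_r,\epsilon_r)$ earns at least $(1-7\epsilon_r)\mathcal F$ by Theorem 4.3.

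Let

$$c=\sum_{r=1}^k\frac1{1-7\epsilon_r}\le\sum_{r=1}^k(1+14\epsilon_r)\le k+28\epsilon.$$

Before the first bid, choose $r$ with probability $1/(c(1-7\epsilon_r))$, and run $C(H_r,\ell_r,\epsilon_r)$. The expected revenue is at least $\mathcal F/c$. The incentive properties hold for each choice of $r$. ∎

Choosing the parameters gives our main results.

COROLLARY 4.1. *For personal copies and all $h,\alpha\ge1$, there is a false-bid-proof posted price auction with ratio at most $\kappa(h,\alpha)+20$. No weakly false-bid-proof online auction has ratio below $\kappa(h,\alpha)-5$.*

*Proof.* Apply Theorem 4.4 with $k=\kappa$, $t=1$, $\epsilon=1/14$, $\lambda=32\alpha$ and $H=h/(32\cdot14^5)$. Its condition on $\mathcal F$ becomes $\mathcal F\ge\alpha h$, and it gives ratio $\kappa+2$ when an optimal price lies in $[1,H]$. Otherwise the blind auction on $[H,h]$ has ratio $1+\ln(32\cdot14^5)<18$. Choose between the two with probabilities proportional to $\kappa+2$ and 18.

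For the lower bound we may assume $\kappa\ge5$. Since $\exp^{(3)}(\alpha)\ge32\alpha$, we have $h>\exp^{(\kappa-1)}(\alpha)\ge\exp^{(\kappa-4)}(32\alpha)$. Apply Theorem 4.1 with $k=\kappa-3$ and $\delta=1/4$. ∎

COROLLARY 4.2. *Let $h\to\infty$ with $\alpha=\alpha(h)\ge1$. For personal copies, the following hold for both false-bid-proof and weakly false-bid-proof online auctions.*

1. *The optimal ratio tends to 1 if and only if $\alpha/\ln h\to\infty$.*
2. *For fixed $k\ge2$, if $\alpha/\ln^{(k)}h\to\infty$ and $\alpha/\ln^{(k-1)}h\to0$, then the optimal ratio tends to $k$.*

*Proof.* Fix $k\ge1$ and $0<\epsilon\le1/14$, and suppose $\alpha/\ln^{(k)}h\to\infty$. For large $h$, the value $\lambda=\epsilon^5\alpha$ is at least $\max\{32,\ln^{(k)}h\}$. Theorem 4.4 with $H=h$ and $t=1$ then gives ratio $k+28\epsilon$.

If $\alpha/\ln^{(k-1)}h\to0$, then for each fixed $\delta$, Theorem 4.1 applies for all large $h$. Let $\epsilon$ and $\delta$ tend to 0. The necessity in part 1 follows from Theorem 4.2. ∎

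The same auction gives a measure of the collusion resistance sought in [3]. The guarantee is for each coalition separately, not for all coalitions at once.

COROLLARY 4.3. *Let $0<\epsilon\le1/14$, and suppose that $\lambda=\epsilon^5\alpha/t$ satisfies $\lambda\ge32$ and $h\le\exp^{(k)}(\lambda)$. For personal copies, there is a false-bid-proof $(k+28\epsilon)$-competitive online auction in which any fixed coalition of at most $t$ bidders has a profitable deviation with probability at most $t\epsilon$. The coalition may use side payments and any number of false bids.*

*Proof.* Take $H=h$ in Theorem 4.4. ∎

### 4.4 Offline Auction

In an offline auction, the price for each bid may depend on all the other bids. False bids can then be charged the prices that they helped to create, and the argument for (4.1) no longer applies. We show that the dependence on $h$ disappears.

THEOREM 4.5. *For personal copies and $0<\epsilon\le1/2$, there is a bid-independent offline auction with $R\ge(1-2\epsilon)\mathcal F-O(h/\epsilon^4)$ in which no deviation, with any number of false bids, increases a bidder's expected utility.*

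*Proof.* Let $p_j=he^{-\epsilon j}$ for $1\le j\le1+\lceil(\ln h)/\epsilon\rceil$. Let the $Z_j$ be independent Laplace variables with mean 0 and scale $\mu_j=2j^2p_j/\epsilon$. Then $\sum_jp_j/\mu_j\le\epsilon$ and $\sum_j\mu_j=O(h/\epsilon^4)$. The *score vector* of a set of bids has coordinates $G(p_j)$. Each bid is offered the price $p_j$ whose index maximizes $Y_j+Z_j$, where $Y$ is the score vector of the other bids.

For any vector $Y$, let $q_j(Y)$ be the probability that $j$ maximizes $Y+Z$, and let $\Phi(Y)=E[\max_j(Y_j+Z_j)]$. We use two facts.

(a) If $|Y_j-Y_j'|\le p_j$ for all $j$, then $q_j(Y')\ge e^{-\epsilon}q_j(Y)$. This follows by comparing the densities of $Y+Z$ and $Y'+Z$.

(b) $\Phi(Y)-\Phi(X)\le\sum_jq_j(Y)(Y_j-X_j)$. This follows by evaluating $X+Z$ at the maximizer of $Y+Z$.

For the revenue, let $Y$ be the score vector of all the bids. By (a) and (b),

$$R\ge e^{-\epsilon}\sum_jq_j(Y)Y_j\ge e^{-\epsilon}(\Phi(Y)-\Phi(0))\ge e^{-\epsilon}\Big(e^{-\epsilon}\mathcal F-\sum_j\mu_j\Big).$$

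Now consider a deviating bidder. Let $X$ be the score vector of the other bidders, and let $Y\ge X$ also include his false bids. Put $\Delta=\Phi(Y)-\Phi(X)\ge0$. Each false bid is priced using $Y$ with that bid removed and the bidder's own bid added. By (a) and (b), the false bids pay at least $e^{-\epsilon}\Delta$ in expectation.

His own price is computed from $Y$ instead of $X$. His expected gain on it is at most $\sum_jp_j\Pr[K_j]$, where $K_j$ is the event that $j$ maximizes $X+Z$ but not $Y+Z$. Condition on all the noise except $Z_j$. Let $V=X_j+Z_j$, and let $M\le M'$ be the largest coordinates other than $j$ in $X+Z$ and $Y+Z$. The event $K_j$ implies $M\le V\le M'$. The density of $V$ at $z$ is at most $\Pr[V\le z]/\mu_j$, so the conditional probability of $K_j$ is at most

$$\frac1{\mu_j}\int_M^{M'}\Pr[V\le z]\,dz=\frac1{\mu_j}E\big[(M'-\max\{M,V\})^+\big].$$

The quantity in brackets is at most the increase in the maximum coordinate from $X+Z$ to $Y+Z$. Thus $\Pr[K_j]\le\Delta/\mu_j$. The expected gain is at most $\epsilon\Delta\le e^{-\epsilon}\Delta$, which does not exceed the cost. ∎

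For a large constant $\alpha$, the offline ratio is therefore close to 1 for every $h$. Under the same incentive requirement, the optimal online ratio is $\ln^*h\pm O(1)$.

## 5 Future Work

The tiers of Section 4.3 are measured downward from $h$. We do not know whether the same ratios are possible when $h$ is unknown, since an estimate based on the highest bid can itself be moved by a false bid. It also remains to find the limiting ratio at the thresholds, for example when $\alpha$ is a constant multiple of $\ln h$, and the best dependence on $\epsilon$ in Theorem 4.3.

We have kept each buyer's arrival time fixed. A buyer who can both plant false bids and postpone his purchase for a limited time is a natural next case. Finally, our offline auction resists false bids only in expectation. We have not determined whether the gap between online and offline auctions persists when both must resist them for every outcome of the coins.
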